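# Potential Functions for Adaptive Sampling in Non-Smooth Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Namkoong, Sinha, Yadlowsky and Duchi (2017) showed that non-smooth coordinate descent can learn its sampling probabilities online and compete with the best stationary distribution. We give a short, self-contained proof of their main theorem for the same algorithm and parameters. Each of the algorithm's two updates has a potential that telescopes over the whole run, so we need no decomposition into epochs, no convex conjugates and no bandit regret theorem. The argument also halves the constants and removes a logarithmic factor. The published bound tacitly requires that the gradients not be extremely small, and we show that it can fail otherwise. Our bound holds at every scale.

## 1. Introduction

The speed of a randomized subgradient method depends on how well its sampling distribution matches the data. For a concrete case, consider

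$$\underset{\|x\|_\infty\le 1}{\text{minimize}}\ \ \|Ax-y\|_1 .$$

If a few columns of $A$ are much heavier than the rest, coordinate descent should visit them more often. Namkoong et al. (2017) learn such preferences with a bandit algorithm while tuning the stepsize by doubling. Their main result (their Theorem 3) shows that, up to lower-order terms, the method attains the guarantee of the best fixed distribution in a truncated simplex.

Their proof has two parts. The first splits the run into epochs, applies a mirror descent bound in each, sums a geometric series and estimates the random number of epochs. The second passes to a linear bandit problem, derives a general regret bound from Bregman identities and a Pythagorean inequality, and evaluates it through the conjugate of the entropy (cf. Bubeck and Cesa-Bianchi, 2012). Related work analyzes other samplers. Salehi et al. (2017) come within a factor of three of the best variance, Borsos et al. (2018) compete with the whole simplex, and El Hanchi and Stephens (2020) and Zhao et al. (2025) compete with changing distributions. We know of no later proof of the theorem itself.

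We keep the division into two parts and replace each part by one telescoping inequality. For the iterates, we observe that the doubling rule always stays below the AdaGrad stepsize, which makes its epochs irrelevant. For the probabilities, the optimality condition of the projection, followed by $\log s\ge 1-1/s$, controls the change in log-likelihood in a single line.

The tools are classical. The one-step inequality for the iterates, which the original proof also uses, is that of mirror descent (Beck and Teboulle, 2003). Telescoping with decreasing stepsizes follows Zinkevich (2003), and the square-root potential comes from Auer et al. (2002b) and AdaGrad (Duchi et al., 2011; McMahan and Streeter, 2010). The log-likelihood is, up to sign and a constant, the relative entropy potential of Kivinen and Warmuth (1997), which Herbster and Warmuth (2001) combine with projections. The second-moment calculation is that of EXP3 (Auer et al., 2002a). Bansal and Gupta (2017) survey proofs in this style. Our contribution is the direct route to the theorem, together with a correction to its statement. The proofs invoke no result from these papers.

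Section 2 states the guarantees for coordinate descent and gives the example that forces the correction. Section 3 carries them over to finite sums. All proofs are in Section A, and Sections A.1–A.3 form the complete proof of the main theorem.

## 2. Coordinate descent with learned probabilities

We minimize a convex Lipschitz function $f$ over a product $\mathcal X=\mathcal X_1\times\cdots\times\mathcal X_b\subset\mathbb R^d$ of closed convex sets.

**Notation** Fix subgradients $f'(x)\in\partial f(x)$, and let $G_j(x)$ agree with $f'(x)$ on block $j$ and vanish elsewhere. Each $\mathcal X_j$ carries a differentiable function $\psi_j$ that is 1-strongly convex for a norm $\|\cdot\|_j$. Put $\psi(x)=\sum_j\psi_j(x_{[j]})$ and $\|x\|^2=\sum_j\|x_{[j]}\|_j^2$, where $x_{[j]}$ is the $j$th block of $x$. Then

$$B(x,y):=\psi(x)-\psi(y)-\langle\nabla\psi(y),x-y\rangle\ge\tfrac12\|x-y\|^2 .$$

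The dual norm $\|\cdot\|_*$ restricts on block $j$ to the dual of $\|\cdot\|_j$. We write $S(f,\widehat x)=\mathbb E[f(\widehat x)]-\inf_{\mathcal X}f$. The following assumption, with $R,L>0$, is that of Namkoong et al. and is in force throughout this section.

**Assumption 1.** *The bounds $B(x,y)\le R^2$ and $\|G_j(x)\|_*^2\le L^2/b$ hold for every $x,y\in\mathcal X$ and every block $j$.*

Fix a horizon $T\ge1$ and a threshold $0<p_{\min}\le1/b$. Let $\Delta_b$ be the set of probability vectors in $\mathbb R^b$ with all entries at least $p_{\min}$, and set

$$M=\frac{L^2}{b\,p_{\min}^2},\qquad \eta=\frac1M\sqrt{\frac{2\log b}{bT}},\qquad \rho=\sqrt M\,(bT\log b)^{1/4}. \tag{1}$$

Here $\eta$ equals their stepsize $\alpha_p$, and $\rho=\frac{L}{p_{\min}}\big(\frac{T\log b}{b}\big)^{1/4}$. Their method (their Algorithm 3, with the stepsizes of their Algorithm 2) is as follows.

> **Algorithm 1** Adaptive coordinate descent (Namkoong et al., 2017)
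>
> Start from $x^1\in\mathcal X$, $p^1\in\Delta_b$ and $Q_0=0$. For $t=1,\dots,T$:
>
> 1. Draw $J_t\sim p^t$. Set $g_t=G_{J_t}(x^t)/p^t_{J_t}$ and $Q_t=Q_{t-1}+\|g_t\|_*^2$.
> 2. Let $k_t$ be the least integer $k\ge1$ with $4^k\ge Q_{t-1}$. Set $\alpha_t=\sqrt2R\,(4^{k_t}+M)^{-1/2}$.
> 3. Set $x^{t+1}=\operatorname{argmin}_{x\in\mathcal X}\{\alpha_t\langle g_t,x\rangle+B(x,x^t)\}$.
> 4. Set $z_t=\eta(M-\|g_t\|_*^2)/p^t_{J_t}$. Form $w^t$ from $p^t$ by multiplying entry $J_t$ by $e^{-z_t}$.
> 5. Set $p^{t+1}=\operatorname{argmin}_{q\in\Delta_b}\sum_jq_j\log(q_j/w^t_j)$.
>
> Return $\bar x_T=\frac1T\sum_{t=1}^Tx^t$.

Step 3 separates over blocks and moves only block $J_t$. The original pseudocode can also be read with $Q_t$ in place of $Q_{t-1}$ in step 2, and our proofs apply to both readings. As in the original proof, we take $p^1$ uniform. Section 2.3 treats all other choices.

Let $\mathbb E_t$ denote expectation given $J_1,\dots,J_{t-1}$, and let $c_t(q)=\sum_j\|G_j(x^t)\|_*^2/q_j$. Directly from the definitions,

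$$\mathbb E_t[g_t]=f'(x^t),\qquad \mathbb E_t\|g_t\|_*^2=c_t(p^t),\qquad \|g_t\|_*^2\le M. \tag{2}$$

The cost of the best stationary distribution is $V=\min_{q\in\Delta_b}\sum_{t=1}^T\mathbb E[c_t(q)]$. In this notation, the published bound reads

$$S(f,\bar x_T)\le\frac RT\left(6\sqrt V+8\rho+2\sqrt M\,\log\frac{4bTL^2}{p_{\min}}\right). \tag{3}$$

### 2.1. Stepsizes without epochs

We use only three properties of the doubling rule:

$$\alpha_t\text{ is non-increasing},\qquad \alpha_t\sqrt{Q_t}\le\sqrt2R,\qquad 4^{k_T}\le4\max\{1,Q_T\}. \tag{4}$$

The first holds because $Q_t$ is non-decreasing, the second because $Q_t\le Q_{t-1}+M\le4^{k_t}+M$, and the third by minimality of $k_T$. They yield the following bound, proved in Section A.1.

**Proposition 1.** *On every sample path and for every $x\in\mathcal X$,*

$$\sum_{t=1}^T\langle g_t,x^t-x\rangle\le R\left(\sqrt{8Q_T}+\sqrt{M/2}+\sqrt2\,\mathbf 1\{Q_T<1\}\right).$$

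### 2.2. A potential for the probabilities

Whenever a distribution $q$ would have been cheaper than $p^t$, the log-likelihood $\sum_jq_j\log p_j^t$ rises in expectation, up to an error of order $\eta^2$. It starts at $-\log b$ and is never positive, which limits the total excess cost. Section A.2 makes this precise.

**Proposition 2.** *For every $q\in\Delta_b$, we have $\sum_{t=1}^T\mathbb E[c_t(p^t)-c_t(q)]\le\sqrt2\,\rho^2$.*

The two propositions combine to give the main theorem and its corollary (Section A.3).

**Theorem 3.** *Algorithm 1 satisfies*

$$S(f,\bar x_T)\le\frac RT\left(3\sqrt V+4\rho+\sqrt M+\sqrt2\,\mathbb P(Q_T<1)\right). \tag{5}$$

**Corollary 4.** *The bound (3) holds as published if either (i) $Q_T\ge1$ almost surely, or (ii) $b\ge2$ and $TL^4\ge1$.*

Case (i) covers everything that the original argument establishes. Step (c) in Section A.2 of Namkoong et al. uses $Q_T\ge4^{K-1}$, where $K\ge1$ is the number of epochs, and this presupposes $Q_T\ge1$. Case (ii) can be checked in advance. For $b\ge2$, it covers all horizons when $L\ge1$ and all large horizons for any fixed $L$. Section 2.4 shows that (3) is false without some such condition.

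### 2.3. Arbitrary initial probabilities

The original pseudocode leaves $p^1$ unspecified, although its analysis uses the bound $D_{\rm kl}(q\|p^1)\le\log b$ for the uniform start. To cover every start, we replace the log-likelihood by the Hellinger affinity $\sum_j(q_jp_j^t)^{1/2}$, which always lies in $(0,1]$. We have not seen this potential used for this purpose. The proof is in Section A.4.

**Proposition 5.** *For any $p^1,q\in\Delta_b$ and any stepsize $\eta>0$,*

$$\sum_{t=1}^T\mathbb E[c_t(p^t)-c_t(q)]\le\frac4\eta+\eta\,bM^2T .$$

*With $\eta$ as in (1) and any $p^1\in\Delta_b$, Theorem 3 holds with $7\rho$ in place of $4\rho$, and Corollary 4 holds unchanged.*

### 2.4. An example with small gradients

The stepsize never exceeds $R/\sqrt2$, however small the gradients are. This is why (5) needs its last term. Take $b=2$, $\mathcal X=[0,1]^2$, $\psi=\frac12\|\cdot\|_2^2$, $p_{\min}=\frac12$, $x^1=(1,1)$ and

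$$f(x)=\frac{x_1+x_2}{\sqrt2\,T}.$$

Assumption 1 holds with $R=1$ and $L=1/T$. Each step lowers $x_1+x_2$ by at most $1/T$, so $S(f,\bar x_T)\ge1/(\sqrt2\,T)$. However, $V=2/T$, $M=2/T^2$ and $\rho=O(T^{-3/4})$. The right side of (3) is therefore $O(T^{-3/2})$, even if the logarithm is replaced by its absolute value. Thus (3) fails for large $T$, and a correction of order $R/T$ is necessary.

## 3. Learned probabilities for stochastic gradient descent

Now let $f=\frac1n\sum_if_i$ with each $f_i$ convex, and partition the examples into $b$ blocks of sizes $n_j$. Let $\mathcal X$ be any closed convex set on which $\frac12\|x-y\|^2\le B(x,y)\le R^2$. Suppose that $\widetilde G_j(x)$ is an unbiased stochastic subgradient of the average over block $j$, with $\|\widetilde G_j(x)\|_*\le L$. Run Algorithm 1 with

$$G_j=\frac{n_j}{n}\widetilde G_j,\qquad M=\Big(\frac{L\max_jn_j}{n\,p_{\min}}\Big)^2,$$

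and with $\eta$ and $\rho$ defined from $M$ as in (1). Then (5) holds again, giving the counterpart of Theorem 7 of Namkoong et al.

Indeed, $g_t$ is still an unbiased subgradient with $\|g_t\|_*^2\le M$, and Proposition 1 is pathwise. For Proposition 2, regard all $b$ vectors $G_j(x^t)$ as drawn just before $J_t$, and include them in the conditioning. The proofs are otherwise identical.

## A. Proofs

### A.1. Proof of Proposition 1

Let $D_t=R^2-B(x,x^t)\in[0,R^2]$, set $\alpha_0=\alpha_1$, and define the nonnegative potential

$$\Psi_t=\frac{D_{t+1}}{\alpha_t}+R\sqrt{2Q_t}.$$

First-order optimality in step 3 and the definition of $B$ give

$$\alpha_t\langle g_t,x^{t+1}-x\rangle\le\langle\nabla\psi(x^{t+1})-\nabla\psi(x^t),\,x-x^{t+1}\rangle=D_{t+1}-D_t-B(x^{t+1},x^t).$$

By Young's inequality and strong convexity, $\alpha_t\langle g_t,x^t-x^{t+1}\rangle\le\frac12\alpha_t^2\|g_t\|_*^2+B(x^{t+1},x^t)$. Adding the two bounds and dividing by $\alpha_t$,

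$$\langle g_t,x^t-x\rangle\le\frac{D_{t+1}-D_t}{\alpha_t}+\frac{\alpha_t}2(Q_t-Q_{t-1})\le\Psi_t-\Psi_{t-1}.$$

The last step uses the first two properties in (4), together with $D_t\ge0$ and $Q_t-Q_{t-1}\le2\sqrt{Q_t}\,(\sqrt{Q_t}-\sqrt{Q_{t-1}})$.

The sum over $t$ is thus at most $\Psi_T\le R^2/\alpha_T+R\sqrt{2Q_T}$. The third property in (4) finishes the proof:

$$\frac{R^2}{\alpha_T}\le\frac R{\sqrt2}\big(2^{k_T}+\sqrt M\big)\le R\left(\sqrt{2Q_T}+\sqrt2\,\mathbf 1\{Q_T<1\}+\sqrt{M/2}\right).\qquad\square$$

### A.2. Proof of Proposition 2

If $b=1$, then $p^t=q$ and there is nothing to prove, so let $b\ge2$. Fix $t$, write $p,w,z,J$ for the quantities at time $t$, and put $p^+=p^{t+1}$ and $a_j=\|G_j(x^t)\|_*^2$. Then

$$\sum_jq_j\log\frac{p_j^+}{w_j}\overset{(a)}\ge\sum_jp_j^+\log\frac{p_j^+}{w_j}\overset{(b)}\ge\sum_j(p_j^+-w_j)=p_J(1-e^{-z})\overset{(c)}\ge p_J\Big(z-\frac{z^2}2\Big),$$

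where (a) is first-order optimality in step 5, (b) is $\log s\ge1-1/s$, and (c) holds because $z\ge0$.

The left side equals $\sum_jq_j\log(p_j^+/p_j)+q_Jz$. Moreover, $z=\eta\ell_J/p_J$ with $\ell_j=M-a_j/p_j^2\in[0,M]$. Averaging over $J\sim p$ therefore gives

$$\begin{aligned}
\mathbb E_t\sum_jq_j\log\frac{p_j^+}{p_j}
&\ge\eta\sum_j(p_j-q_j)\ell_j-\frac{\eta^2}2\sum_j\ell_j^2\\
&\ge\eta\sum_j\frac{a_j}{p_j}\Big(\frac{q_j}{p_j}-1\Big)-\frac{\eta^2bM^2}2,
\end{aligned}\tag{6}$$

where $M$ cancels from the first sum because $\sum_j(p_j-q_j)=0$.

Since $s-1\ge1-1/s$, the last sum in (6) is at least $c_t(p)-c_t(q)$. After taking expectations and summing over $t$, the left side telescopes to $\mathbb E\sum_jq_j\log(b\,p_j^{T+1})\le\log b$. Hence

$$\sum_{t=1}^T\mathbb E[c_t(p^t)-c_t(q)]\le\frac{\log b}\eta+\frac{\eta\,bM^2T}2=\sqrt2\,\rho^2.\qquad\square$$

### A.3. Proof of Theorem 3 and Corollary 4

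Fix $x\in\mathcal X$. By convexity, (2), Proposition 1 and Jensen's inequality,

$$T\,\mathbb E[f(\bar x_T)-f(x)]\le\mathbb E\sum_{t=1}^T\langle g_t,x^t-x\rangle\le R\left(\sqrt{8\,\mathbb EQ_T}+\sqrt{M/2}+\sqrt2\,\mathbb P(Q_T<1)\right).$$

By (2) and Proposition 2, $\mathbb EQ_T=\sum_t\mathbb E[c_t(p^t)]\le V+\sqrt2\rho^2$. Thus $\sqrt{8\,\mathbb EQ_T}\le3\sqrt V+4\rho$, and taking the supremum over $x$ proves (5). $\square$

For the corollary, it suffices to check that $TL^2/p_{\min}\ge1$, so that the logarithm in (3) exceeds one, and that $\sqrt2\,\mathbb P(Q_T<1)\le\rho$. In case (i), the probability is zero and $1\le\mathbb EQ_T\le TL^2/p_{\min}$. In case (ii), $TL^2\ge\sqrt T\ge1$, and $p_{\min}\le1/b$ gives $\rho^4\ge TL^4b^3\log b\ge8\log2>4$. $\square$

### A.4. Proof of Proposition 5

Again we may assume $b\ge2$, and we keep the notation of Section A.2. Inequality (6) holds for any $\eta>0$ and any comparator in $\Delta_b$ that is determined before $J_t$ is drawn.

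Let $H_t=\sum_j(q_jp_j^t)^{1/2}$, which lies in $(0,1]$ by Cauchy–Schwarz. The numbers $u_j=\sqrt{q_jp_j}/H_t$ sum to one and are at least $p_{\min}$, so $u$ is such a comparator. Using $2(\sqrt s-1)\ge\log s\ge1-1/s$ in the first and last steps, and (6) with $H_t\le1$ in the middle one, we obtain

$$\begin{aligned}
2\,\mathbb E_t[H_{t+1}-H_t]&\ge H_t\,\mathbb E_t\sum_ju_j\log\frac{p_j^+}{p_j}\\
&\ge\eta\sum_j\frac{a_j}{p_j}\Big(\sqrt{\frac{q_j}{p_j}}-1\Big)-\frac{\eta^2bM^2}2\\
&\ge\frac\eta2\big(c_t(p)-c_t(q)\big)-\frac{\eta^2bM^2}2 .
\end{aligned}$$

The expectations of the left sides sum to at most $2$, which proves the first claim.

For $\eta$ as in (1), the bound equals $\sqrt2\,(1+2/\log b)\rho^2\le6\rho^2$. In Section A.3 we then have $\sqrt{8\,\mathbb EQ_T}\le3\sqrt V+7\rho$. The proof of Corollary 4 adds at most one further $\rho$, so it still yields (3). $\square$
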